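# A short proof of global convergence for a Riemannian variant of the Fletcher–Reeves conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Summary**

Yao, Bai, and Zhao introduced a Riemannian variant of the Fletcher–Reeves method, with parameters $\mu_1,\mu_2,\mu_3$, and proved that its gradient norms have limit inferior zero. We give a short, self-contained proof that needs neither the Zoutendijk condition nor an expansion of the squared search direction. Their assumptions are kept: the cost is bounded below on the initial level set, the pullback gradients are uniformly Lipschitz at the origin, and the vector transport is nonexpansive. Their conditions on the parameters are relaxed to $\mu_1<\min\{\mu_2,\mu_3\}$. Under the same hypotheses, the proof shows that a gradient of norm below $\epsilon$ is reached within $O(\epsilon^{-2})$ iterations. For the stochastic inverse eigenvalue problem with partial eigendata, it also covers the adaptive initial step length used in their experiments.

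**KEYWORDS**

Armijo line search, Fletcher–Reeves conjugate gradient method, global convergence, inverse eigenvalue problem, Riemannian manifold

## 1 | INTRODUCTION

A square matrix is stochastic if its entries are nonnegative and each row sums to one. The stochastic inverse eigenvalue problem with partial eigendata (StIEP-ED) asks for such a matrix with some of its eigenpairs prescribed.

**StIEP-ED.** *For pairs $(\lambda_j,\mathbf x_j)\in\mathbb C\times\mathbb C^n$, $j=1,\dots,p$, forming a set closed under conjugation, construct a stochastic matrix $C$ with $C\mathbf x_j=\lambda_j\mathbf x_j$ for every $j$.*

Yao, Bai, and Zhao [1] treated this as a least squares problem on an oblique manifold. To solve it, they carried a variant of the Fletcher–Reeves (FR) method over to general Riemannian manifolds. Their main result [1, Theorem 1] is the global convergence of that method. The Euclidean variant, which converges with the standard Armijo rule, is quoted in [1] from Wei and Lu [2]; see also Wei, Li, and Qi [3].

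Convergence proofs for FR methods usually follow Zoutendijk [4] and Al-Baali [5]. With $g_k$ the gradient and $d_k$ the search direction, one first shows that $\sum_k\|g_k\|^4/\|d_k\|^2$ converges. One then expands $\|d_k\|^2$ and estimates the cross term to show that this series diverges if the gradients stay away from zero. This is the route taken in [1]. It is also the route of the later Riemannian analyses of Sakai and Iiduka [6] and Sato [7], and of the recent work of Lucambio Pérez and Prudente [8] on vector optimization. Those three papers use Wolfe steps and allow the undamped FR parameter.

We show that the damped parameter of [1] makes both stages unnecessary. If the gradients stay away from zero, the vectors $d_k/\|g_k\|^2$ are bounded, by the triangle inequality alone, and the cost has uniformly negative slope along them. Every iteration then lowers the cost by a fixed amount, which cannot go on forever.

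The ingredients have precedents. Scaling by powers of $\|g_k\|$ is classical [4,5], and the descent estimate is the one in [1, Remark 2]. Backtracking yields a fixed decrease by Armijo's standard argument [9]. Boumal, Absil, and Cartis [10] gave its Riemannian form for directions satisfying an angle condition and having length comparable to $\|g_k\|$. Bounding the directions inside a proof by contradiction is familiar for Polak–Ribière–Polyak methods [11,12]. Our contribution is to carry out both the recursion and the line search in the scaled direction, so that the theorem reduces to two elementary bounds. We have not had access to the Euclidean proofs in [2,3], and our comparisons do not extend to them.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Riemannian metric and its norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product.

Section 2 fixes the geometric notation, and Section 3 states the method. The proof is in Section 4. Section 5 returns to the StIEP-ED, and Section 6 concludes.

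## 2 | PRELIMINARIES

We seek to minimize a differentiable function $h$ on a Riemannian manifold $\mathcal M$. Let $R$ be a retraction and $\mathcal T$ an associated vector transport [13]. Thus $R_Z:T_Z\mathcal M\to\mathcal M$ satisfies $R_Z(0)=Z$ and $\mathrm DR_Z(0)=\mathrm{id}$, and $\mathcal T_\eta$ maps $T_Z\mathcal M$ linearly into $T_{R_Z(\eta)}\mathcal M$ for each $\eta\in T_Z\mathcal M$. The pullback $\widehat h_Z:=h\circ R_Z$ satisfies

$$\widehat h_Z(0)=h(Z),\qquad \operatorname{grad}\widehat h_Z(0)=\operatorname{grad}h(Z).$$

## 3 | THE RIEMANNIAN VARIANT OF THE FR METHOD

The following is Algorithm 2 of [1]. We write $g_k:=\operatorname{grad}h(Z_k)$.

**Algorithm 1**

**Step 0.** Fix $Z_0\in\mathcal M$, constants $\mu_1,\mu_2,\mu_3,\alpha>0$, $\rho,\delta_1\in(0,1)$, and $\delta_2\ge0$. Start with $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise take $\Delta Z_0:=-g_0$ if $k=0$, and for $k\ge1$ take

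$$\Delta Z_k:=-g_k+\frac{\mu_1\|g_k\|^2}{\mu_2|\langle g_k,\Delta Y_k\rangle|+\mu_3\|g_{k-1}\|^2}\,\Delta Y_k,
\qquad \Delta Y_k:=\mathcal T_{\alpha_{k-1}\Delta Z_{k-1}}\Delta Z_{k-1}. \tag{1}$$

**Step 2.** Let $\alpha_k$ be the first $t$ in the list $\alpha,\alpha\rho,\alpha\rho^2,\dots$ for which

$$h\big(R_{Z_k}(t\Delta Z_k)\big)-h(Z_k)\le\delta_1t\langle g_k,\Delta Z_k\rangle-\delta_2t^2\|\Delta Z_k\|^2. \tag{2}$$

**Step 3.** Put $Z_{k+1}:=R_{Z_k}(\alpha_k\Delta Z_k)$, increase $k$ by one, and return to Step 1.

*Remark 1.* In [1], the parameters are restricted to $\alpha\ge1$ and $\delta_2>0$, and the stopping test is left implicit. The test loses nothing: if $g_k=0$, then $Z_{k+1}=Z_k$ and the next coefficient in (1) would be $0/0$.

## 4 | GLOBAL CONVERGENCE

We work under the assumption made in [1]. Let $\Omega:=\{Z\in\mathcal M\mid h(Z)\le h(Z_0)\}$.

**Assumption 1.**

1. The function $h$ is differentiable, and $h_*:=\inf_\Omega h>-\infty$.
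2. For some $\kappa,\beta_L>0$, all $Z\in\Omega$, and all $\xi\in T_Z\mathcal M$ with $\|\xi\|\le\kappa$,
$$\|\operatorname{grad}\widehat h_Z(\xi)-\operatorname{grad}\widehat h_Z(0)\|\le\beta_L\|\xi\|. \tag{3}$$
3. For all $Z\in\mathcal M$ and $\xi,\eta\in T_Z\mathcal M$, we have $\|\mathcal T_\eta\xi\|\le\|\xi\|$.

Set $\varsigma:=1-\mu_1/\mu_2$ and $q:=\mu_1/\mu_3$. Theorem 1 of [1] requires $\varsigma>2\delta_1/(1+\delta_1)$ and $q^2<1$. We need only $\varsigma>0$ and $q<1$, so the next theorem contains it.

**Theorem 1.** *Let Assumption 1 hold and let $\mu_1<\min\{\mu_2,\mu_3\}$. If Algorithm 1 does not stop, then*

$$\liminf_{k\to\infty}\|\operatorname{grad}h(Z_k)\|=0.$$

*Proof.* Suppose not. Since no $g_k$ vanishes, there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Put $u_k:=\Delta Z_k/\|g_k\|^2$ and $M:=1/((1-q)\epsilon)$. Dividing (1) by $\|g_k\|^2$ gives

$$u_k=-\frac{g_k}{\|g_k\|^2}+\frac{\mu_1v_k}{\mu_2|\langle g_k,v_k\rangle|+\mu_3},$$

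where $v_0:=0$ and, for $k\ge1$, the vector $v_k:=\Delta Y_k/\|g_{k-1}\|^2$ has norm at most $\|u_{k-1}\|$. The last fraction has inner product at most $\mu_1/\mu_2$ with $g_k$, and norm at most $q\|v_k\|$. As $1/\epsilon+qM=M$, induction yields

$$\langle g_k,u_k\rangle\le-\varsigma,\qquad\|u_k\|\le M. \tag{4}$$

In particular, $h(Z_k)$ decreases by (2), so $Z_k\in\Omega$.

Write a trial step as $t\Delta Z_k=su_k$, where $s=t\|g_k\|^2$. Suppose that

$$0<s\le\bar s:=\min\left\{\frac{\kappa}{M},\ \frac{(1-\delta_1)\varsigma}{(\beta_L+\delta_2)M^2}\right\}.$$

By (4), we have $\|su_k\|\le\kappa$ and $(\beta_L+\delta_2)s\|u_k\|^2\le-(1-\delta_1)\langle g_k,u_k\rangle$. The mean value theorem and (3) therefore give

$$\widehat h_{Z_k}(su_k)-h(Z_k)\le s\langle g_k,u_k\rangle+\beta_Ls^2\|u_k\|^2\le\delta_1s\langle g_k,u_k\rangle-\delta_2s^2\|u_k\|^2,$$

which is the test (2). So the accepted value of $s$ is either the first trial $\alpha\|g_k\|^2\ge\alpha\epsilon^2$, or it follows a rejected trial and exceeds $\rho\bar s$. By (2) and (4),

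$$h(Z_k)-h(Z_{k+1})\ge\delta_1\varsigma\min\{\alpha\epsilon^2,\rho\bar s\}>0. \tag{5}$$

This bound is independent of $k$, contradicting $h_*>-\infty$. □

The argument for iteration $k$ uses only $\|g_j\|\ge\epsilon$ for $j\le k$. Taking $\epsilon=\min_{j\le k}\|g_j\|$ shows that Step 2 always ends. The same observation gives an iteration bound.

**Corollary 1.** *Let Assumption 1 hold, let $\mu_1<\min\{\mu_2,\mu_3\}$, and let $0<\epsilon\le1$. Then $\|g_k\|<\epsilon$ for some $k\le(h(Z_0)-h_*)/(c\epsilon^2)$, where*

$$c:=\delta_1\varsigma\min\left\{\alpha,\ \rho\kappa(1-q),\ \frac{\rho(1-\delta_1)\varsigma(1-q)^2}{\beta_L+\delta_2}\right\}.$$

*Proof.* Since $\epsilon\le1$, the bound in (5) is at least $c\epsilon^2$. If $\|g_k\|\ge\epsilon$ for all $k<N$, summing (5) gives $Nc\epsilon^2\le h(Z_0)-h_*$. □

*Remark 2.* The proof in [1] consists of upper and lower estimates for $\langle g_k,\Delta Z_k\rangle$, an asymptotic step length lemma, a Zoutendijk lemma, and a recursion for $\|\Delta Z_k\|^2/\|g_k\|^4$. Its restriction $\varsigma>2\delta_1/(1+\delta_1)$ arises because the slope is estimated from above on one side of (2) and from below on the other. Here the two slope terms are combined before they are estimated. Also, [1] uses $\delta_2>0$ to obtain $\sum_k\alpha_k^2\|\Delta Z_k\|^2<\infty$. We do not need this series, so the ordinary Armijo rule $\delta_2=0$ is allowed.

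## 5 | STOCHASTIC INVERSE EIGENVALUE PROBLEMS WITH PARTIAL EIGENDATA

We recall the formulation in [1], taking the prescribed eigenvectors to be linearly independent. Separating real and imaginary parts turns the eigenvalue equations into $CX=X\Lambda$, where $X\in\mathbb R^{n\times p}$ has full column rank and $\Lambda\in\mathbb R^{p\times p}$. With a thin QR factorization $X=Q_1R_1$, they become $CQ_1=Y:=Q_1R_1\Lambda R_1^{-1}$.

The stochastic matrices are exactly the products $Z\odot Z$ with $Z$ in the oblique manifold $\mathcal{OB}$ of real $n\times n$ matrices with unit rows. This leads to

$$\min_{Z\in\mathcal{OB}}\ \phi(Z):=\tfrac12\|\Phi(Z)\|_F^2,\qquad\Phi(Z):=(Z\odot Z)Q_1-Y. \tag{6}$$

The metric is the Frobenius inner product. The retraction $R_Z(\xi)$ normalizes the rows of $Z+\xi$, and the transport is orthogonal projection onto the new tangent space.

Assumption 1 holds in this setting, since $\phi\ge0$ and orthogonal projections do not increase norms. For (3), note that $\phi(R_Z(\xi))$ is smooth in $(Z,\xi)$. Its second derivative in $\xi$ is thus bounded on the compact set $\{(Z,\xi)\mid Z\in\mathcal{OB},\ \xi\in T_Z\mathcal{OB},\ \|\xi\|\le1\}$, and we may take $\kappa=1$.

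The fastest runs reported in [1] replace $\alpha$ at iteration $k$ by

$$t_k:=\frac{|\langle g_k,\Delta Z_k\rangle|}{\|\mathrm D\Phi(Z_k)[\Delta Z_k]\|_F^2}, \tag{7}$$

whereas their convergence theorem is stated for fixed $\alpha$. Our proof handles both choices.

**Corollary 2.** *Let $\mu_1<\min\{\mu_2,\mu_3\}$, and apply Algorithm 1 to (6), starting each line search from $\alpha$ or from (7). For $0<\epsilon\le1$, an iterate with $\|\operatorname{grad}\phi(Z_k)\|<\epsilon$ is reached within $O(\epsilon^{-2})$ iterations. If the algorithm does not stop, then $\liminf_{k\to\infty}\|\operatorname{grad}\phi(Z_k)\|=0$.*

*Proof.* Only (7) needs attention. The bounds (4) do not depend on the step lengths. The denominator in (7) is nonzero because

$$\operatorname{tr}\big(\Phi(Z_k)^T\,\mathrm D\Phi(Z_k)[\Delta Z_k]\big)=\langle g_k,\Delta Z_k\rangle<0.$$

Moreover, $\mathrm D\Phi(Z)[\xi]=2(Z\odot\xi)Q_1$ has Frobenius norm at most $2\|\xi\|$, since $|Z_{ij}|\le1$ and $Q_1$ has orthonormal columns. As long as the gradient norms are at least $\epsilon$, (4) shows that the first trial value of $s$ is

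$$t_k\|g_k\|^2=\frac{|\langle g_k,u_k\rangle|}{\|\mathrm D\Phi(Z_k)[u_k]\|_F^2}\ge\frac{\varsigma}{4M^2}=\frac{\varsigma(1-q)^2}{4}\,\epsilon^2.$$

The constant $\alpha$ entered the proofs of Theorem 1 and Corollary 1 only through the lower bound $\alpha\epsilon^2$ on this value. Both proofs therefore apply with $\alpha$ replaced by the smaller of $\alpha$ and $\varsigma(1-q)^2/4$. □

Corollary 2 concerns stationarity only. A sufficient rank condition for a stationary point to solve the StIEP-ED is given in [1, Theorem 2].

## 6 | CONCLUDING REMARKS

The convergence theorem of Yao, Bai, and Zhao follows from the two bounds in (4). The condition $\mu_1<\mu_2$ controls the slope along the scaled direction, and $\mu_1<\mu_3$ controls its length. Under Assumption 1, these bounds give a fixed decrease per iteration until the gradient is small, and hence both convergence and the $O(\epsilon^{-2})$ estimate. The length bound relies on $q<1$, so the argument does not replace the Zoutendijk analysis of the undamped FR method.
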